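# SPECTRUM-BLIND SUPPORT RECOVERY WITH CONSTANT PROBABILITY AT ZERO SAMPLING REDUNDANCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A length-$N$ sequence with $q$ generic nonzero Fourier coefficients can be recovered from $q+1$ samples without knowledge of its spectral support. With only $q$ consecutive samples, every support fits the data exactly. We consider a uniformly random support with independent complex Gaussian amplitudes, where $q/N$ is bounded away from 0 and 1. We show that $q$ consecutive noiseless samples still identify the support exactly, with a probability bounded away from zero uniformly in $N$. With $q-d$ samples, this probability is at least $e^{-C(d+1)}$, and no choice of $q-d$ linear measurements achieves more than $Ce^{-cd}$. For $d\le\sqrt{N/\log N}$, the lower bound survives scalar quantization to $O(\sqrt{N\log N})$ bits per sample. At that word length, $q+1$ samples give a vanishing probability of error.

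## 1. INTRODUCTION

A multiband sequence of length $N$ has only $q$ nonzero components in its discrete Fourier transform. Its spectral occupancy $\Omega=q/N$ is the Landau lower bound [1] on the sampling density. If the spectral support is unknown, $p=q+1$ samples on a universal pattern determine both the support and the signal with probability one [2, 3]. The simplest universal pattern is the bunched pattern of $p$ consecutive samples. The extra sample acts as a parity check. Without it, each of the $\binom Nq$ supports explains the data.

Gastpar and Bresler [4] asked how many samples are needed to find a random support with a prescribed probability of error $P_e$. They derived a necessary condition from Fano's inequality and evaluated it for an idealized pattern whose submatrices have orthogonal columns. In the resulting inequality [4, Eqn. (8)], the redundant samples must carry the support information. At $p=q$, it allows nothing better than a blind guess, whatever the signal-to-noise ratio $\beta$. At $p=q+1$ and fixed $P_e<1$, it requires $\log\beta$ of order $N$.

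Later work supports this picture. For real matrices with i.i.d. entries and Gaussian amplitudes, Reeves and Gastpar [5] showed that a small fraction of support errors requires a density exceeding $\Omega$ by order $1/\log\beta$. Their lower bounds for arbitrary matrices vanish as $\beta\to\infty$. Randomly subsampled unitary matrices were analyzed by the replica method in [6], and spatial coupling attains $q+o(N)$ measurements [7]. For noiseless recovery of the signal itself, $p>q$ is sufficient and $p\ge q$ is necessary [8, 9]. Those two statements leave open the case $p=q$, as well as the recovery of the support alone for $p<q$. Sampling below the Landau density has been studied for coded signals [10], whereas our signals are uncoded.

In this paper, we keep the signal model of [4], with $\Omega$ bounded away from 0 and 1. We prove that for $p=q-d\le q$ noiseless bunched samples, the best probability $P_c=1-P_e$ of exact support recovery satisfies
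$$e^{-C(d+1)}\le P_c\le Ce^{-cd},$$
with constants independent of $N$. The upper bound holds for every $p\times N$ matrix. The bunched pattern is therefore optimal up to the constants, and at zero redundancy its success probability is a constant rather than $\binom Nq^{-1}$. For $d\le\sqrt{N/\log N}$, a word length of order $\sqrt{N\log N}$ suffices.

The general condition in [4, Lemma 1] remains valid. It is the idealization that misses this effect, because the support is revealed by the *ill-conditioning* of the pattern. The logarithmic potential of a random support is rough, like a Brownian path. Tucci and Whiting [11] used this roughness to show that random square Vandermonde matrices are nearly singular. We show that, with high probability, it confines the ambiguity about the support to a bounded window around the minimum of the potential.

Our proof uses pairwise Chernoff bounds, as in earlier work on support recovery [12], a chain argument in the spirit of Erdős [13], and pipage rounding [14]. We do not evaluate the constant success probability, and we do not decide whether some other pattern has $P_e\to0$ at $p=q$. The decoder searches exhaustively, and we make no claim about bit rates that stay bounded as $N\to\infty$.

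## 2. BUNCHED SAMPLING

Frequencies are elements of $\mathbb Z_N$. Let $|x|$ be the cyclic distance from $x$ to 0, and put $\langle x\rangle=\max(1,|x|)$ and $z_x=e^{2\pi ix/N}$. Define the windows $W_r(t)=\{x:|x-t|\le r\}$ and $W_r=W_r(0)$.

The support $K$ is uniform over the $q$-subsets of $\mathbb Z_N$, and the vector of amplitudes is $S\sim\mathcal N_c(0,I_q)$, independent of $K$. Throughout,
$$\alpha\le q/N\le1-\alpha$$
for a fixed $\alpha>0$. The positive constants $c,C$ may change from line to line and depend only on $\alpha$ unless stated otherwise. Logarithms are natural.

Let $A=N^{-1/2}(z_x^n)_{0\le n<p,\,x\in\mathbb Z_N}$, and let $A_K$ consist of the columns indexed by $K$. The samples are $y=A_KS$. For $p\le|K|$, they have a Gaussian density $f_K$ with covariance $A_KA_K^H$. The maximum-likelihood decoder achieves the optimal success probability
$$P_c=\binom Nq^{-1}\int\max_Kf_K(y)\,dy.\tag{1}$$

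We describe Vandermonde determinants by the kernel
$$G(x)=\log\Big(\frac N4|1-z_x|\Big)\quad(x\ne0),\qquad G(0)=0.$$
It satisfies
$$\log\langle x\rangle\le G(x)\le\log\langle x\rangle+\log(\pi/2).\tag{2}$$
On the real interval $(0,N)$, it is concave, with $|G'(x)|\le1/|x|$ and $|G''(x)|\le3/|x|^2$. Define the *potential* $u_K=G*1_K$ and the quadratic form $\mathcal V(g)=\langle g,G*g\rangle$. For $|J|=p$, the quantity $|\det A_J|^2$ equals $\exp\mathcal V(1_J)$ times a factor that depends only on $p$ and $N$.

For real $\nu$ with zero sum, put $Q(\nu)=-\mathcal V(\nu)$ and $\hat\nu(k)=\sum_x\nu(x)z_x^{-k}$. Then
$$Q(\nu)=\frac1N\sum_{k\ne0}\lambda_k|\hat\nu(k)|^2,\qquad0\le\lambda_k\le N/|k|.\tag{3}$$
To see this, use $-\log|1-z|=\operatorname{Re}\sum_{n\ge1}z^n/n$ and $\prod_{x\ne0}|1-z_x|=N$, as in Gauss's evaluation of the digamma function. With $\xi=|k|/N$, they give
$$\lambda_k=-\hat G(k)=\frac12\sum_{j\ge0}\Big(\frac1{j+\xi}+\frac1{j+1-\xi}-\frac2{j+1/2}\Big).$$
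Each term is nonnegative by convexity. The first is at most $1/\xi-2$, and the others sum to less than 1.

Finally, define the *height* $H(x)=u_K(x)-\min u_K$. If $t$ minimizes $u_K$, then
$$H(x)\le C|x-t|,\qquad|u_K(x+1)-u_K(x)|\le C\log(2+|x-t|).\tag{4}$$
Indeed, take $t=0$ and $x\ne0$. Then
$$H(x)\le H(x)+H(-x)=\sum_{k\in K}\big[G(k+x)+G(k-x)-2G(k)\big].$$
The terms with $|k|>|x|$ are nonpositive by concavity. The others are at most $2\log(\pi|x|/\langle k\rangle)$, which gives the first bound. For the second, the points with $|k|\le2|x|+4$ contribute $O(\log(2+|x|))$ to the increments of $u_K$ at $0$ and at $x$. The contributions of the remaining points to these two increments differ by $O(1)$, by the bound on $G''$. The increment at $0$ is $O(1)$ by the first bound.

## 3. THE POTENTIAL OF A RANDOM SUPPORT

In this section, $K$ is uniform among the sets of a given size, with $|K|/N\in[\alpha/2,1-\alpha/2]$. We describe $u_K$ as seen from its minimum, uniformly in $N$. Fix $\eta\in(0,1/10)$. Constants in this section may also depend on $\eta$, except for $\gamma$ and $\kappa$ below.

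A *Bernoulli set* contains each frequency independently with the same probability, which lies in $[\alpha/4,1-\alpha/4]$. A uniform $j$-subset of an $n$-set is an independent selection with probability $j/n$, conditioned on an event of probability at least $1/(n+1)$.

We use Hoeffding's inequality, with and without replacement [15]. We also use two standard bounds [16] for a function $F$ of $n$ independent $[0,1]$-valued variables:

- If no single variable can change $F$ by more than $L$, then $\mathbb P(|F-\mathbb EF|\ge v)\le2e^{-2v^2/(nL^2)}$ (McDiarmid).
- If $F$ is convex and $L$-Lipschitz in the Euclidean norm, then this probability is at most $Ce^{-cv^2/L^2}$ (Talagrand).

**Rare events near the minimum.** For integers $r\ge1$, put
$$H_r=\min_{W_r}H,\qquad\pi(r)=\mathbb P(H_r\le\sqrt r),\qquad M=\sup_r\frac{N\pi(r)}{r^2}<\infty.$$
Call events $\mathcal B_r$ *rare* if $\mathcal B_r$ is determined by $K\cap W_{10r}$ and has probability at most $C\exp(-c(\log r)^{4/3})$ for every Bernoulli set. We claim that, for $r$ larger than a constant,
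$$\mathbb P(\mathcal B_r,\ H_r\le\sqrt r)\le\frac M{Nr^2}.\tag{5}$$

Call $W_R$ *balanced* if the density of $K$ in it is within $R^{-1/4}$ of $|K|/N$. The whole circle is balanced, so there is a first balanced radius $R$ among $R_j=10r2^j$, $j\ge0$.

Let $\mathcal E_R$ be the event that some rearrangement of $K$ inside $W_R$ has $H_r\le\sqrt r$. Both $\mathcal E_R$ and the balance of $W_R$ are determined by $K\setminus W_R$. By (2), moving one point within $W_R$ changes $u_K$ by at most $\log5R$ everywhere. Thus $\mathcal E_R$ implies $H_r\le R^2$, and
$$\mathbb P(\mathcal E_R)\le\pi(R^4)\le MR^8/N.$$

Now condition on $K\setminus W_R$, with $W_R$ balanced. For $j=0$, the event $\mathcal B_r$ has probability at most $Cr\exp(-c(\log r)^{4/3})$. For $j\ge1$, the window $W_{R/2}$ must be unbalanced, which has probability at most $2e^{-c\sqrt R}$ by Hoeffding's inequality. Multiplying by $MR_j^8/N$ and summing over $j$ gives (5).

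**Moving points.** Fix between $r/400$ and $r$ disjoint pairs $(k_i,l_i)$ in $W_{10r}$. Call a pair *active* if it contains exactly one point of $K$. Let $n$ be the number of active pairs, and let $Z$ count those whose point is $k_i$.

We may generate $K$ in two stages. The first stage, $\mathcal F$, reveals the active pairs, the rest of $K$, and a uniformly random ordering of the active pairs. The second draws $Z\sim\mathrm{Bin}(n,1/2)$ and occupies $k_i$ in the first $Z$ active pairs and $l_i$ in the others. Thus $K=K(Z)$, where $K(z+1)$ arises from $K(z)$ by one move $l_i\to k_i$.

Call $(n,Z)$ *typical* if $n\ge cr$ and $|Z-n/2|\le\sqrt r(\log r)^{2/3}$. For small $c$, the complementary event is rare.

We first use these moves to bound $M$. Let $r$ be large, with $201r<N$. Take $k_i\in(2r,3r]$ and $l_i=k_i+6r$. Each move lowers $u_K$ on $W_r$ by at least $\log(5/2)-\log(\pi/2)>0.46$. Outside $W_{100r}$, it changes $u_K$ by at most $6/91$.

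Hence, if $H_r\le\sqrt r$, then after $j=\lfloor3\sqrt r\rfloor+1$ moves every minimizer lies in $W_{100r}$. By translation invariance, a uniform $K$ has this last property with probability at most $201r/N$. For typical $(n,z)$,
$$\mathbb P(Z=z\mid\mathcal F)\le e^{C(\log r)^{2/3}}\,\mathbb P(Z=z+j\mid\mathcal F).$$
Together with (5), this gives
$$N\pi(r)\le201re^{C(\log r)^{2/3}}+M/r^2.$$
The same inequality is trivial if $201r\ge N$. Since $\pi$ is nondecreasing, bounded values of $r$ are covered as well, and we obtain $M\le C+M/2$. Therefore
$$M\le C,\qquad\pi(r)\le Cr^{1+\eta/4}/N\quad\text{for all }r.\tag{6}$$

**Isolation of the minimum.** For large $r\le N$, consider the event that some minimizer $t$ and some $x$ satisfy
$$r/2<|x-t|\le r,\qquad H(x)\le r^{1/2-\eta}.$$
Partition the circle into intervals with between $r/200$ and $r/100$ points. There are $O(N/r)$ choices for the intervals $I\ni t$ and $I'\ni x$, and their distance is at least $r/3$. Fix one choice, and translate so that $0\in I$. The event then implies $H_r=0$ and $|\Gamma|\le r^{1/2-\eta}$, where
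$$\Gamma=\min_Iu_K-\min_{I'}u_K.$$

Take $k_i\in I$ and $l_i\in I'$. By (2), each move lowers $u_K$ on $I$ and raises it on $I'$, in both cases by at least 1. So at most $1+r^{1/2-\eta}$ values of $Z$ give $|\Gamma|\le r^{1/2-\eta}$. When $n\ge cr$, their total conditional probability is at most $Cr^{-\eta}$.

Let $\mathcal E$ be the $\mathcal F$-measurable event that $K(z)$ has $H_r=0$ for some $z$ with $(n,z)$ typical. Given $\mathcal E$, the pair $(n,Z)$ is typical with probability at least $1/2$, and then $H_r\le C\sqrt r\log^2r$. By (6), $\mathbb P(\mathcal E)\le Cr^{1+\eta/2}/N$.

Adding the atypical case from (5), and summing over $I$ and $I'$, the event has probability at most $Cr^{-\eta/2}$. This is summable over dyadic $r$.

**Roughness.** Let $\varphi_s$ be the uniform probability distribution on $W_s$, and put $g_s=G-\varphi_s*G$. For large $r\le N$, define
$$F_r(x)=\sum_ss^{-1/2}\big(g_s*1_K(x)\big)_+,\qquad\Psi_r=\sum_ss^{-1/2}|g_s|,$$
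where $s$ runs over the powers of 2 in $[r^{1/8},r^{1/4}]$. Thus $F_r(x)$ measures how far $u_K(x)$ exceeds its local averages.

The function $g_s$ has zero sum. It equals $\log(\langle k\rangle/s)+O(1)$ for $|k|\le2s$, and it is $O(s^2/|k|^2)$ elsewhere. Consequently $\|g_s\|_2^2\ge cs$, and
$$\Psi_r(k)\le C\min\big(\langle k\rangle^{-1/2},\,r^{3/8}\langle k\rangle^{-2}\big).\tag{7}$$
In particular, $\|\Psi_r\|_1\le Cr^{1/8}$ and $\|\Psi_r\|_2^2\le C\log r$.

For a Bernoulli set, the variable $Y=g_s*1_K(x)$ is centered, with $\mathbb EY^2\ge cs$ and $\mathbb EY^4\le C(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb EY_+\ge c\sqrt s$. Hence $\mathbb EF_r(x)\ge4\gamma\log r$ for some $\gamma=\gamma(\alpha)\in(0,1)$.

Let $\tilde F_r$ be computed from $K\cap W_{2r}$ alone. By (7), it is within 1 of $F_r$ on $W_r$. As a function of the indicators, $\tilde F_r(x)$ is convex and $\|\Psi_r\|_2$-Lipschitz. By Talagrand's inequality, the sum
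$$\sum_{x\in W_r}\min\big(1,(3\gamma\log r-\tilde F_r(x))_+\big)$$
has mean at most $Cr^{1-c}$. A single indicator changes this sum by at most $Cr^{1/8}$. By McDiarmid's inequality, for a small $\kappa=\kappa(\alpha)\le1/10$, the event that the sum exceeds $r^{1-\kappa}$ is rare.

It is also rare that $K$ misses an interval of $\lceil r^\eta\rceil$ points in $W_r$, or that $|W_r\setminus K|<\alpha r/8$. We apply (5) to these three events, with the minimizer at 0, and sum over the $N$ translates and over $r\ge r_0$. The total is $O(1/r_0)$. We have established the following.

**Lemma 1 (Regular Supports).** *For every $\delta>0$, there is $r_0=r_0(\alpha,\eta,\delta)$ such that, with probability at least $1-\delta$, the potential $u_K$ has a minimizer $t$ with these properties, for all integers $r_0\le r\le N$:*

- **(R1)** *$H(x)\ge|x-t|^{1/2-\eta}$ whenever $|x-t|\ge r_0$.*
- **(R2)** *Every interval of $\lceil r^\eta\rceil$ points in $W_r(t)$ meets $K$, and $|W_r(t)\setminus K|\ge\alpha r/8$.*
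- **(R3)** *At most $r^{1-\kappa}$ points of $W_r(t)$ have $F_r(x)<2\gamma\log r$.*

We call such a set *regular*, and we call $t$ its *anchor*.

## 4. THE COMPETING SUPPORTS

In this section, we show that a regular support has essentially no competitors that differ from it far from its anchor. We take $\eta=\varepsilon/20$, where $\varepsilon\le\kappa/2$ depends only on $\alpha$ and is fixed in Case 4 below.

Let $K$ be regular, with anchor 0 and height $H$. In order to treat negative redundancy later, we allow a local modification. For integers $d\ge0$ and $b\ge1$, let
$$|J|=|K|+d=p,\qquad J\triangle K\subset W_{bd}.\tag{8}$$
For $d=0$, this means $J=K$. The generic constants in this section may depend on $b$.

Put $\chi=1_J-1_K$. Applying (2) separately for $|x|\le2bd$ and $|x|>2bd$, we find
$$u_J(x)-u_K(0)=H(x)+d\log\max(|x|,d)+O(d),\tag{9}$$
where the last two terms are absent for $d=0$. By (4), there is then a radius $R=Cd\ge bd$ such that
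$$u_J(x)-u_J(l)\ge d\qquad(|l|\le bd,\ |x|>R).\tag{10}$$

**The pairwise bound.** Let $J'$ be another $p$-set, and put $g_0=(1_J+1_{J'})/2$. The Bhattacharyya coefficient is
$$\mathrm{BC}(J,J')=\int\sqrt{f_Jf_{J'}}=\frac{|\det A_J|\,|\det A_{J'}|}{\det(A\,\mathrm{diag}(g_0)A^H)}\le1.$$
By the Cauchy–Binet formula, the denominator is at least $2^{-|J\triangle J'|}|\det A_I|^2$ for every $p$-set $I\subset J\cup J'$. We shall obtain a good $I$ by rounding a fractional set.

Put
$$T=(J\triangle J')\setminus W_R,\qquad m=|T|,\qquad r=\max_{x\in T}|x|.$$
Call $\nu=\nu^+-\nu^-$ a *transfer* if it has zero sum, $0\le\nu^+\le\frac121_T$ and $0\le\nu^-\le\frac121_J$. Then $g=g_0+\nu$ takes values in $[0,1]$, sums to $p$, and vanishes outside $J\cup J'$. Define the *gain*
$$\mathcal G=\langle u_J,\nu\rangle-Q(\nu).$$
With $\zeta=(1_{J'}-1_J)/2$, expanding the quadratic form and using (3) gives
$$\mathcal V(g)-\tfrac12\mathcal V(1_J)-\tfrac12\mathcal V(1_{J'})=Q(\zeta-\nu)+2\mathcal G\ge2\mathcal G.$$

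We round $g$ by pipage steps [14]. A step picks two fractional entries $x,x'$ and shifts a random amount $\tau$ from one to the other. The amount has mean zero and is chosen so that both entries stay in $[0,1]$ and one becomes an integer. In expectation, the step lowers $v=\sum g(1-g)$ by $2\mathbb E\tau^2\le1/2$, and it lowers $\mathcal V$ by $G(x-x')$ times as much. We call the expected decrease of $\mathcal V$ the *cost*.

To *merge* a set is to perform steps in it until at most one of its entries is fractional. There are two rules:

(i) Merging a set of diameter at most $D\ge1$ costs at most $\log2D$ times its initial contribution to $v$.

(ii) Suppose an interval of length $L$ is cut into blocks of length $w\le L$, each with at most one fractional entry. Merging along a binary tree costs at most $C\sum_{j\ge0}2^{-j}(L/w)\log(2^{j+2}w)\le C(L/w)\log2w$.

Since $\sum g$ is an integer, merging everything yields the indicator of a $p$-set $I\subset J\cup J'$. Some outcome does at least as well as the expectation, so
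$$-\log\mathrm{BC}(J,J')\ge2\mathcal G-\text{cost}-(m+2R+1)\log2.\tag{11}$$
The entries outside $W_R$ contribute at most $m/4+\sum\nu^-\le m$ to $v$.

From now on, assume $r>r_1$, where $r_1$ is large in terms of $\alpha$, $b$ and $r_0$. If $\nu$ is supported in $W_r$, we merge $W_R$ by (ii) with $w=1$, and then the rest by (i). The cost is at most $C(d+1)+(m+1)\log4r$. For such a transfer,
$$\mathcal G\ge10m\log r\quad\Longrightarrow\quad\mathrm{BC}(J,J')\le e^{C(d+1)}r^{-10m}.\tag{12}$$

In the first three cases, we spread a mass $\mu$ uniformly over a set $T^+\subset T$ and take it uniformly from a set $J^-\subset J\cap W_r$. This is a transfer if $2\mu\le\min(|T^+|,|J^-|)$. Suppose $u_J$ is larger by at least $h$ on $T^+$ than on $J^-$. Since $0\le G\le\log4r$ on $W_{2r}$,
$$\mathcal G\ge\mu h-2\mu^2\log4r.\tag{13}$$

**Case 1: $r\le d^{10}$ and $m\le d^{1.8}$.** Here $d$ is large. Take $T^+=T$ and $J^-=J\cap W_{bd}$, which has at least $d$ points. Let $\mu=md^{-0.9}$. By (10), we may take $h=d$. Thus $\mathcal G\ge md^{0.1}/2\ge10m\log r$.

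**Case 2: $r>d^{10}$ and $m\le r^{1/3}$.** Let $T^+$ consist of one point with $|x|=r$. Let $J^-$ consist of one point of $K$ in $W_{r^{1/5}}\setminus W_{bd}$, which exists by (R2). By (R1), (4) and (9), we may take $h=r^{0.4}$. With $\mu=1/2$, we again obtain $\mathcal G\ge10m\log r$.

Outside these two cases, $m>d^{1.8}$ and $r\le m^6$. In particular, $m$ is large and $d\le m^{5/9}$. Put
$$\ell=\min(\lceil m^{1+\varepsilon}\rceil,N)\ge m.$$

**Case 3: at least $\sqrt m$ points of $T$ lie outside $W_\ell$.** Let $T^+$ consist of these points; here $\ell\ge m^{1+\varepsilon}$. Put
$$r'=\max(bd,\lceil m^{1/2+\eta}\rceil),\qquad J^-=J\cap W_{r'}.$$
Then $|J^-|\ge\sqrt m$. This follows from (8) if $d\ge\sqrt m$, and from (R2) otherwise. By (R1), (4) and (9), the potential difference is at least
$$\ell^{1/2-\eta}-Cm^{1/2+\eta}+d\big(\log(\ell/r')-C\big)\ge m^{1/2+\varepsilon/4}.$$
With $\mu=\sqrt m/2$, (13) gives $\mathcal G\ge10m\log r$.

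There are at most $(2r+1)^m$ sets $T$ with given $m$ and $r$, and each arises from at most $2^{2R+1}$ sets $J'$. By (12), Cases 1–3 together contribute at most $e^{C(d+1)}/r_1$ to $\sum_{J'}\mathrm{BC}(J,J')$.

**Case 4: fewer than $\sqrt m$ points of $T$ lie outside $W_\ell$.** Now $T$ is nearly dense in $W_\ell$, and we collect gain from many scales at once. Let
$$T^+=\{x\in T\cap W_\ell:\ |x|\ge m^{0.9},\ F_\ell(x)\ge2\gamma\log\ell\}.$$
By (R3) and $\varepsilon\le\kappa/2$, we have $|T^+|\ge m/2$. For the scales $s$ that occur in $F_\ell$, let $T_s=\{x\in T^+:g_s*1_K(x)>0\}$. For a constant $\theta\in(0,1)$, put
$$\nu^+=\theta\sum_ss^{-1/2}1_{T_s},\qquad\nu^0=\theta\sum_ss^{-1/2}\varphi_s*1_{T_s}.$$
Both functions are bounded by $C\ell^{-1/16}$, and they have the same mass, which is at most $Cm\ell^{-1/16}$. By construction,
$$\langle u_K,\nu^+-\nu^0\rangle=\theta\sum_{x\in T^+}F_\ell(x)\ge\theta\gamma m\log\ell.$$

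With $\xi=|k|/N$, we have $|1-\hat\varphi_s(k)|\le C\min(1,s\xi)$. Since the scales are dyadic, (3) gives
$$\lambda_k\sum_s\frac{|1-\hat\varphi_s(k)|^2}s\le C\sum_s\min\Big(s\xi,\frac1{s\xi}\Big)\le C.$$
The Cauchy–Schwarz inequality and Parseval's formula now yield, with an absolute constant $C_0\ge1$,
$$Q(\nu^+-\nu^0)\le C\theta^2\sum_s|T_s|\le C_0\theta^2m\log\ell.$$

To obtain a transfer, move the mass of $\nu^0$ at each frequency to a nearest point of $K$, and call the result $\nu^-$. By (R2), no mass moves farther than $2\ell^\eta$. All frequencies involved lie in $W_{2\ell}$ and have $|x|\ge m^{0.9}/2$. There $J$ and $K$ agree, and $G*\chi$ has bounded increments. Moreover, $\nu^-\le C\ell^{\eta-1/16}\le1/2$. So $\nu=\nu^+-\nu^-$ is a transfer.

Three error terms arise, each at most $m$:

- By (7), $|\langle G*\chi,\nu^+-\nu^0\rangle|\le Cmd\,\ell^{3/8}m^{-1.8}\le m$.
- By (4), $|\langle u_J,\nu^0-\nu^-\rangle|\le Cm\ell^{\eta-1/16}\log\ell\le m$.
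- The function $\nu^0-\nu^-$ is the first difference of the flow $\psi$ of the moved mass. We have $\|\psi\|_\infty\le C\ell^{\eta-1/16}$ and $\|\psi\|_1\le Cm\ell^{\eta-1/16}$. By (3), $Q(\nu^0-\nu^-)\le C\|\psi\|_2^2\le m$.

Since $Q$ is nonnegative, $Q(\nu)\le2Q(\nu^+-\nu^0)+2m$. With $\theta=\gamma/(4C_0)$, we obtain
$$\mathcal G\ge(\theta\gamma-2C_0\theta^2)m\log\ell-4m\ge\gamma'm\log m,\qquad\gamma'=\frac{\gamma^2}{16C_0}.$$
The constant $\gamma'$ does not depend on $\varepsilon$ or $b$.

In this case we round more carefully. We have $v\le2m$. Cut $W_{2\ell}$ into blocks of length $\lceil m^\varepsilon\rceil$, merge each block by (i), and merge the blocks by (ii). At most $\sqrt m+1$ fractional entries remain, and merging them costs $O(\sqrt m\log m)$. Hence (11) gives, with an absolute constant $C_1$,
$$-\log\mathrm{BC}(J,J')\ge(2\gamma'-C_1\varepsilon)m\log m-C(d+1).$$

For given $m$, the number of sets $T$ in this case is at most
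$$\big(e(2\ell+1)/m\big)^m(2m^6+2)^{\sqrt m}\le e^{2\varepsilon m\log m}.$$
Fix $\varepsilon\le\kappa/2$ such that $(C_1+2)\varepsilon\le\gamma'$. Summing over $m\ge r_1^{1/6}$ shows that Case 4 also contributes at most $e^{C(d+1)}/r_1$. The four cases give the next lemma.

**Lemma 2 (Localization).** *Let $K$ be regular with anchor 0, and let $J$ satisfy (8). For all $r_1$ larger than a constant depending on $\alpha,b,r_0$,*
$$\sum_{J':\ J\triangle J'\not\subset W_{\max(R,r_1)}}\mathrm{BC}(J,J')\le\frac{e^{C(d+1)}}{r_1},$$
*where $J'$ runs over $p$-sets. Since $\mathrm{BC}\le1$, the sum over all $p$-sets $J'$ is at most $e^{C'(d+1)}$, with $C'=C'(\alpha,b,r_0)$.*

## 5. OPTIMUM NUMBER OF SAMPLES

First, let $p=q$. Given $K$, the probability that $f_{K'}(y)\ge f_K(y)$ is at most $\mathrm{BC}(K,K')$. By Lemmas 1 and 2 with $d=0$, the maximum-likelihood estimate agrees with $K$ outside $W_{r_1}(t)$, except with probability $\delta+C/r_1$.

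Next, we bound the probability of exact recovery. Let $\mathcal J$ be a family of $p$-sets, each satisfying $\sum_{J'}\mathrm{BC}(J,J')\le L$. A maximum is at least a weighted mean, so Jensen's inequality gives
$$\int\max_{J\in\mathcal J}f_J\ \ge\ \sum_{J\in\mathcal J}\int\frac{f_J}{\sum_{J'\in\mathcal J}\sqrt{f_{J'}/f_J}}\ \ge\ \frac{|\mathcal J|}L.\tag{14}$$

Let $p=q-d$. Since the decoder may discard samples, we may assume that $d$ exceeds a large constant. We may also assume $d\le\alpha N/20$, because otherwise guessing achieves $2^{-N}\ge e^{-C(d+1)}$.

Take $r_0$ from Lemma 1 with $\delta=1/4$. Let $K_0$ be a regular set of size $q-2d$, with anchor 0 and height $H$. By (R2), there is a set $V$ of $2d$ frequencies in $W_w\setminus K_0$, where $w=\lceil16d/\alpha\rceil$. Put $K=K_0\cup V$.

Give each $d$-subset $D\subset K$ the weight $\omega(D)=|\det A_{K\setminus D}|^2$. By Cauchy–Binet, the total weight is $\det(A_KA_K^H)$. We claim that, for a large integer constant $b\ge2w/d$, at least half of it lies on sets $D\subset W_{bd}$.

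Suppose $x\in D$ and $|x|>bd$, and put $L_x=\log(|x|/d)$. For $x'\in V\setminus D$, let $D'$ arise from $D$ by replacing $x$ with $x'$. Then
$$\begin{aligned}\frac12\log\frac{\omega(D')}{\omega(D)}={}&H(x)-H(x')+\sum_{l\in V}\big[G(x-l)-G(x'-l)\big]\\&-\sum_{l\in D}\big[G(x-l)-G(x'-l)\big]-G(x-x').\end{aligned}$$
We bound the terms with constants independent of $b$. By (4), $H(x)-H(x')\ge-Cd$. By (2), the first sum is at least $2d(L_x-C)$, and $G(x-x')\le L_x+Cd$.

The set $V\setminus D$ consists of at least $d$ points of $W_w$. Hence the average of $G(x'-l)$ over $x'$ is at least $\log\max(|l|,d)-C$. Also $G(x-l)\le\log\max(|x|,|l|)+C$. So the second sum has average at most $d(L_x+C)$.

The whole expression therefore has average at least $(d-1)L_x-Cd\ge dL_x/2$, if $b$ is large. Thus some $x'$ satisfies $\omega(D)\le(d/|x|)^d\omega(D')$. The triple $(D',x,x')$ determines $D$, and $x'\in D'$. The share of the weight on sets $D\not\subset W_{bd}$ is then at most
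$$d\sum_{|x|>bd}(d/|x|)^d\le4db^{1-d}\le\tfrac12,$$
as claimed.

It follows that some $D\subset W_{bd}$ has $\omega(D)\ge2^{-2bd-2}\det(A_KA_K^H)$. Put $J=K\setminus D$. Since $A_KA_K^H\succeq A_JA_J^H$, we have
$$f_K(y)\ge e^{-Cd}f_J(y)\quad\text{for all }y.\tag{15}$$

The pair $(K_0,J)$ satisfies (8), so Lemma 2 applies to $J$. By (10), every minimizer of $u_J$ lies within $R$ of the anchor of $K_0$. Hence $J$ determines $K_0$ outside a window of length $Cd$, and at most $e^{Cd}$ sets $K_0$ lead to the same $J$. The family $\mathcal J$ of all resulting sets thus satisfies
$$|\mathcal J|\ge e^{-Cd}\binom N{q-2d}\ge e^{-C'd}\binom Nq.$$
Combining (1), (15) and (14), we arrive at the main result.

**Theorem 1 (Sufficient Condition).** *Let the support be uniform, the amplitudes i.i.d. complex Gaussian, and $\alpha\le q/N\le1-\alpha$. Consider $p=q-d$ noiseless bunched samples, where $0\le d<q$.*

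*(a) The support is recovered exactly with probability $P_c\ge e^{-C(d+1)}$, where $C=C(\alpha)$.*

*(b) Let $p=q$. For every $\delta>0$, there is $L=L(\alpha,\delta)$ such that, with probability at least $1-\delta$, the maximum-likelihood estimate agrees with $K$ outside one interval of $L$ frequencies.*

For $p=q$, the correct support also gives the signal, because $A_K$ is invertible. For $p<q$, only the support is recovered.

We now show that the exponential decay in $d$ cannot be avoided. For this argument, let $A$ be any complex $p\times N$ matrix. For an index set $I$, let $P_I$ be the law of $y=A_IS$. Let $\Pi$ be the orthogonal projection onto $\ker A_I$, and suppose it has rank $n\ge1$.

Given $y$, the amplitude $S_k$ is Gaussian, with variance $\Pi_{kk}$ and some mean $\mu_k$. If $\Pi_{kk}>0$, then deleting $k$ lowers $n$ by one, and Bayes' rule at $S_k=0$ gives
$$\frac{dP_{I\setminus k}}{dP_I}(y)=\frac1{\Pi_{kk}}e^{-|\mu_k|^2/\Pi_{kk}}.\tag{16}$$
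Summing over such $k$, define
$$\Phi_s=\sum_ke^{-|\mu_k|^2/(s\Pi_{kk})},\qquad U_s=\sum_ke^{-|S_k|^2/(s\Pi_{kk})}.$$

A Gaussian integral gives $\mathbb E[U_s\mid y]=\frac s{s+1}\Phi_{s+1}$. Each $U_s$ is a sum of independent $[0,1]$-valued variables, with $\mathbb EU_1\ge n/2$ and $\mathbb EU_3\le3n$. By Jensen's inequality,
$$\mathbb Ee^{-\Phi_2/2}\le\mathbb Ee^{-U_1}\le e^{-(1-1/e)n/2},\qquad\mathbb Ee^{3\Phi_4/4}\le\mathbb Ee^{U_3}\le e^{3(e-1)n}.$$
So $\Phi_2\ge n/2$ and $\Phi_4\le8n$, except with probability $2e^{-n/16}$. On that event, Hölder's inequality $\Phi_2^3\le\Phi_1\Phi_4^2$ gives $\Phi_1\ge2^{-9}n$. By (16), every measurable set $E$ satisfies
$$\sum_k\frac{\Pi_{kk}}nP_{I\setminus k}(E)\ge2^{-9}\big(P_I(E)-2e^{-n/16}\big).\tag{17}$$

Start from $I=K$ and delete $j\le d/2$ indices in succession, each time choosing $k$ with probability $\Pi_{kk}/n$. Throughout, $n\ge d/2$. Hence any given $j$-set $D$ is deleted with probability at most $j!(2/d)^j\le(2j/d)^j$. Iterating (17) gives
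$$2^{-9j}P_K(E)-e^{-d/32}\le(2j/d)^j\sum_{D\subset K,\,|D|=j}P_{K\setminus D}(E).$$

Let $E$ be the decoding region of $K$, and sum over $K$. The regions are disjoint, so the resulting double sum is at most $\binom N{q-j}\le\alpha^{-j}\binom Nq$. Therefore
$$P_c\le\Big(\frac{2^{10}j}{\alpha d}\Big)^j+2^{9j}e^{-d/32}.$$
Take $j=\lfloor2^{-12}\alpha d\rfloor$; the bound below is trivial if this is zero. Noise and quantization cannot increase $P_c$, so we obtain the converse.

**Theorem 2 (Necessary Condition).** *Under the signal model of Theorem 1, for every matrix with $p=q-d$ rows, $d\ge0$, and every decoder, with or without independent noise or quantization of the measurements,*
$$P_c\le5\exp(-2^{-12}\alpha d).$$

Let $p^*(P_e)$ be the least number of noiseless samples, over all patterns, that achieves error probability at most $P_e$. The two theorems show that, whenever $e^{-q}\le1-P_e\le c$,
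$$c\log\frac1{1-P_e}\ \le\ q-p^*(P_e)\ \le\ C\log\frac1{1-P_e}.$$
In this range, the optimum sampling redundancy is negative, and its order does not depend on $N$.

## 6. SCALAR QUANTIZATION OF THE SAMPLES

We return to the bunched pattern and consider two kinds of distortion. In the first, the real and imaginary parts of each sample are quantized uniformly to $B$ bits on $[-N,N]$. The decoder then draws a point $\tilde y$ uniformly from the observed cell. In the second, $\tilde y$ is $y$ plus white complex Gaussian noise of variance $1/\beta$, with $\beta\ge4^B$, as in the model of [4].

Call a set $J$ *tame* if $\max u_J-\min u_J\le C_2\sqrt{N\log N}$. By (2), $\sum_k(G(k)-\log N)^2\le CN$. Hoeffding's inequality for independent selections, followed by conditioning on the size and a union bound, shows that a uniform set is tame with probability $1-o(1)$ if $C_2$ is large.

Assume $d\le\sqrt{N/\log N}$. By (9), the modification in Section 5 adds only $O(\sqrt{N\log N})$ to the oscillation of the potential. After enlarging $C_2$, we may therefore build $\mathcal J$ from tame sets only.

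Let $J$ be a tame $p$-set. By Lagrange interpolation, the $(k,x)$ entry of $A_J^{-1}A$, for $x\notin J$, has modulus $\exp(u_J(x)-u_J(k)-G(x-k))$. Since $AA^H=I$,
$$\|A_J^{-1}\|\le\Lambda:=Ne^{C_2\sqrt{N\log N}}.$$
Choose $B\ge C\sqrt{N\log N}$, with $C$ so large that $\tau=N^22^{-B}$ satisfies $\tau\Lambda\le e^{-\sqrt N}$.

The derivative of $f_J$ in any unit direction has $L^1$ norm at most $2\Lambda$. Thus convolving with the noise, or averaging over the cells one coordinate at a time, changes $f_J$ by at most $C\tau\Lambda$ in $L^1$. The quantizer overloads with probability at most $Ne^{-N^2}$. So the density $\tilde f_J$ of $\tilde y$ satisfies
$$\|\tilde f_J-f_J\|_1\le Ce^{-\sqrt N}.\tag{18}$$
Inequality (15) is preserved by any channel. Inequality (14) loses at most $C|\mathcal J|e^{-\sqrt N}$, which is negligible against $|\mathcal J|e^{-C(d+1)}$. Hence Theorem 1(a) continues to hold.

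Finally, let $p=q+1$. For a $q$-set $K'$, let $a_{K'}$ be the coefficient vector of $\prod_{k\in K'}(z-z_k)$, scaled to unit norm. Then $a_K^Ty=0$.

Suppose $K'\ne K$ is tame. By Parseval's formula, its scaled polynomial has modulus at least 1 at some $z_x$. By tameness, it has modulus at least $N/\Lambda$ at every $z_k$ with $k\notin K'$. So $a_{K'}^Ty$ is complex Gaussian with variance at least $\Lambda^{-2}$.

The decoder keeps the tame sets $K'$ with $|a_{K'}^T\tilde y|\le\tau$. Among them, it maximizes $f_{K'}$ evaluated at the first $q$ entries of $\tilde y$. For a regular and tame $K$, an error requires one of three events:

- The distortion satisfies $\|\tilde y-y\|>\tau$. This has probability $o(1)$.
- Some $K'$ that differs from $K$ outside $W_{r_1}(t)$ is at least as likely as $K$. By Lemma 2 and (18), this has probability at most $C/r_1+o(1)$.
- One of the at most $2^{2r_1+1}$ remaining tame competitors has $|a_{K'}^Ty|\le2\tau$. For each of them, this has probability at most $(2\tau\Lambda)^2$.

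We let $N\to\infty$, then $r_1\to\infty$, and then $\delta\to0$ in Lemma 1. This completes the proof of our last result.

**Theorem 3 (Finite Word Length).** *Assume the signal model of Theorem 1 and the bunched pattern. Let $B\ge C\sqrt{N\log N}$, with $C=C(\alpha)$. Suppose the real and imaginary parts of the samples are quantized to $B$ bits as above, or the samples are observed in Gaussian noise with $\beta\ge4^B$.*

*(a) If $p=q-d$ with $0\le d\le\sqrt{N/\log N}$, then $P_c\ge e^{-C(d+1)}$.*

*(b) If $p=q+1$, then $P_e\to0$ as $N\to\infty$.*

In the setting of (b), the idealized condition of [4] requires a word length of order $N$. We do not claim that $\sqrt{N\log N}$ is the smallest possible order.
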